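# Universal Weights in One Hidden Layer: The Optimal Exponent for Uniform Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kůrková approximated continuous functions of $n$ variables at resolution $1/m$ by networks with two hidden layers and about $m^{n+2}$ units, using an arbitrary sigmoidal activation function and hidden weights chosen in advance. We show that one hidden layer with $O(m^{\gamma}\log^4 m)$ units is enough, where $\gamma=7/3$ for $n=2$ and $\gamma=n+1/2$ for $n\ge3$. The same hidden layer serves all continuous functions. We also prove that, for the Heaviside activation function, no choice of the hidden layer achieves a smaller exponent.*

**Keywords**—Perceptron type networks, Sigmoidal activation function, Universal weights, Uniform approximation, Number of hidden units, Modulus of continuity.

## 1. INTRODUCTION

When the hidden weights of a network are fixed in advance, fitting the network becomes a convex problem. How many units does this convenience cost? Kůrková (1992) gave an estimate that holds for every sigmoidal activation function and measures the error in the supremum norm. Her networks have two hidden layers, with $nm(m+1)$ and $m^2(m+1)^n$ units, where $1/m$ is the scale at which the modulus of continuity is evaluated.

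Later improvements restrict the activation function, and often give up something else as well. Ito (1994) improved the estimate for Heaviside units and for $L^p$ norms. With two hidden layers of Heaviside units, indicators of boxes give $O(m^n)$ units (see Kong, Chen, Langer, & Schmidt-Hieber, 2025). With one hidden layer, the order $m^n$ is known for Lipschitz functions in three situations:

- the activation function is infinitely smooth and nondegenerate (Mhaskar, 1996; see also Li, Mao, & Xu, 2026);
- the error is measured in $L^2$ (DeVore, Oskolkov, & Petrushev, 1997; Petrushev, 1998; X. Liu, Mao, & Xu, 2025);
- the hidden weights depend on the function being approximated (Yang & Zhou, 2024; Mao, Siegel, & Xu, 2024).

The last two groups of results include Heaviside units and are the closest to ours. Related work treats uniform approximation by random rectified linear units (Salanevich & Schavemaker, 2023) and lower bounds that depend on the separation of the hidden weights (Y. Liu, Mao, & Xu, 2026).

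Here we keep the arbitrary sigmoidal function, the supremum norm and the universal weights. We remove one of Kůrková's hidden layers, lower the exponent $n+2$ by at least $3/2$, and prove that the new exponent is optimal for one hidden layer in every dimension $n\ge2$. To our knowledge, neither the upper nor the lower estimate has appeared in the literature.

Section 2 fixes the notation, Section 3 states and discusses the theorems, and Section 4 contains the proofs.

## 2. PRELIMINARIES

Let $I=[0,1]$ and $n\ge2$. We write $|\cdot|$ for the maximum norm of a vector and for the size of a finite set, and $\|\cdot\|$ for the supremum norm on $I^n$. The **modulus of continuity** of $f\in C(I^n)$ is $\omega_f(t)=\sup\{|f(x)-f(y)|:|x-y|<t\}$.

A function $\sigma:\mathbb R\to I$ is **sigmoidal** if it has limits $0$ at $-\infty$ and $1$ at $+\infty$. An example is the **Heaviside function**, the indicator of $[0,\infty)$. A **hidden layer** of size $N$ is a list of $N$ functions $\sigma(w_i\cdot x+b_i)$, called units. Varying the output weights produces its linear span.

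We put $e(t)=\exp(2\pi it)$ and $\hat g(\eta)=\int g(x)e(-\eta\cdot x)\,dx$. The notation $X\lesssim Y$ means $X=O(Y)$. A **dyadic** number is an integer power of $2$.

The indicators of $k$ half-spaces in $\mathbb R^n$ take $O(k^n)$ different joint values. We also use the following case of a theorem of Matoušek (1995). Suppose that a family of subsets of a $d$-point set induces $O(k^2)$ different sets on any $k$ points. Then the points can be given signs $\pm1$ so that the sum over every member of the family is $O(d^{1/4})$ in absolute value.

Throughout,
$$\gamma=\begin{cases}7/3,& n=2,\\ n+1/2,& n\ge3.\end{cases}$$

## 3. MAIN RESULTS

We first recall the hypotheses of Theorem 2 of Kůrková (1992), normalized so that $\|f\|=1$ and $\epsilon\le1$. Accuracy $\epsilon$ is obtained when $m\ge2n+1$ and, for some $v>0$,
$$\frac n{m-n}+v<\epsilon,\qquad \omega_f(1/m)<\frac{v(m-n)}{2m-3n}.$$
These conditions give $2\omega_f(1/m)<v+vn/(2m-3n)<\epsilon$. So the following theorem gives at least the same accuracy for the same $m$.

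**THEOREM 1.** *For every $n\ge2$ there is a constant $C_n$ with the following property. For every sigmoidal $\sigma$ and every integer $m\ge2$ there is a hidden layer of size $N\le C_nm^\gamma\log^4m$ such that every $f\in C(I^n)$ satisfies*
$$\Big\|f-\sum_{i=1}^Na_i\sigma(w_i\cdot x+b_i)\Big\|\le2\omega_f(1/m)$$
*for suitable real $a_1,\dots,a_N$.*

The next theorem shows that the exponent is forced. It assumes nothing about the position of the units or the size of the output weights.

**THEOREM 2.** *Let $n\ge2$, $0<\alpha\le1$ and $\epsilon>0$, and let $N$ be sufficiently large. For every hidden layer of $N$ Heaviside units there is an $f\in C(I^n)$, with $\omega_f(t)\le t^\alpha$ for all $t>0$, whose uniform distance from the span of the layer is at least $N^{-\alpha/\gamma-\epsilon}$.*

Taking $\alpha=1$ shows that Theorem 1 is false with any exponent smaller than $\gamma$. Together the theorems show that the best fixed layer of $N$ Heaviside units has worst-case error
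$$N^{-\alpha/\gamma+o(1)}$$
on the Hölder ball of order $\alpha$. For Lipschitz functions the exponent is $3/7$ in the plane and $2/(2n+1)$ in all higher dimensions.

We determine the exponent only, not the lower-order factors or the growth of $C_n$. The output weights in Theorem 1 come from best uniform approximation, and we make no claim about least squares.

## 4. MATHEMATICAL PROOFS

Until the end of the proof of Theorem 1, implied constants depend only on $n$, and $K$ is a large integer. The first lemma discretizes the Radon inversion formula, in the spirit of Carroll and Dickinson (1989) and Petrushev (1998).

**LEMMA 1.** *There is a set $\Theta\subset[-2,2]^n\setminus\{0\}$ with $|\Theta|\lesssim K^{n-1}$ such that every smooth real $g$ supported in $[-2,2]^n$ with $|\nabla g|\le1$ is within $O(1/K)$, on $I^n$, of a sum $\sum_{\theta\in\Theta}g_\theta(\theta\cdot x)$ with*
$$\|g_\theta'\|_\infty\lesssim1,\qquad\sum_\theta\|g_\theta'\|_2^2\lesssim1,\qquad\sum_\theta\|g_\theta'\|_\infty^2\lesssim K.\tag1$$

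*Proof.* Take a smooth even partition of unity $\chi_1,\dots,\chi_n$ on $\mathbb R^n\setminus\{0\}$, homogeneous of degree $0$, with $\chi_i$ supported where $|\eta|<2|\eta_i|$. Take a smooth even $\varphi$ supported in $[-1,1]$ and equal to $1$ near $0$. Define $g_i$ by $\hat g_i(\eta)=\chi_i(\eta)\varphi(\eta_i/K)\hat g(\eta)$. The function $\sum_i\chi_i(\eta)\varphi(\eta_i)$ is smooth, compactly supported and equal to $1$ near $0$. Hence $g-\sum g_i=O(1/K)$.

By symmetry it suffices to treat $g_n$. For $a\in\mathbb R^{n-1}$ put $\theta=(a,1)$. Substituting $\eta=\tau\theta$ gives
$$g_n(x)=\int\chi_n(\theta)G_a(\theta\cdot x)\,da,\qquad G_a(b)=\int|\tau|^{n-1}\varphi(\tau/K)\hat g(\tau\theta)e(\tau b)\,d\tau .$$
For $x\in I^n$, the function $a\mapsto G_a(\theta\cdot x)$ is a superposition, of total mass $O(K^n)$, of exponentials $e(a\cdot\zeta)$ with $|\zeta|\le3K$. The function $\chi_n(a,1)$ is smooth and compactly supported. By Poisson summation, replacing the integral by its Riemann sum over $(6K)^{-1}\mathbb Z^{n-1}$ therefore costs $O(1/K)$. Put $g_\theta=(6K)^{1-n}\chi_n(\theta)G_a$.

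The derivative $G_a'$ is the convolution of the uniformly bounded function $b\mapsto\int\partial_ng(\xi,b-a\cdot\xi)\,d\xi$ with a kernel whose transform is $|\tau|^{n-1}\varphi(\tau/K)$. This kernel has $L^1$ norm $O(K^{n-1})$, which proves the first bound. For $0<|\tau|\le K$, Parseval's identity for Fourier series gives
$$\sum_a|\widehat{\partial_ng}(\tau a,\tau)|^2=(6K/|\tau|)^{n-1}\int|\widehat{\partial_ng}(\eta',\tau)|^2d\eta',$$
and the second bound follows by integration in $\tau$. The third follows from the second, because $g_\theta'$ has spectrum in $[-K,K]$. ∎

The next lemma and its proof are due to Alon, Hanneke, Holzman, and Moran (2021). Consider a family of pairs $(P,Z)$ of disjoint subsets of a finite set $\Omega$, $|\Omega|\ge2$. The family **shatters** $Y\subset\Omega$ if for each $Y'\subset Y$ some pair has $Y'\subset P$ and $Y\setminus Y'\subset Z$.

**LEMMA 2.** *If all shattered sets have size at most $d$, where $d\ge1$, then there is a list of $\exp(O(d\log^2|\Omega|))$ sets such that each pair satisfies $P\subset W\subset\Omega\setminus Z$ for some $W$ in the list.*

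*Proof.* Fix $h\in\Omega$ and consider the two subfamilies defined by $h\in P$ and by $h\in Z$. If both shatter $Y$, then the family shatters $Y\cup\{h\}$. So their numbers of shattered sets add up to at most that of the family.

Given a pair, go through $\Omega$ in a fixed order. Put $h$ in $W$ when the first subfamily of the current family shatters more sets than the second. If this decision violates $P\subset W\subset\Omega\setminus Z$, reverse it and pass to the subfamily containing the pair. Each reversal at least halves the number of shattered sets, so there are at most $d\log_2(|\Omega|+1)$ reversals. Their positions determine $W$. ∎

We now choose the units as a random hitting set (Haussler & Welzl, 1987; for real-valued functions, Anthony & Bartlett, 2000). Discrepancy estimates were applied to networks with adjustable hidden weights by Ma, Siegel, and Xu (2022).

*Proof of Theorem 1.* Extend $f$ to $\mathbb R^n$ by projecting each coordinate onto $I$, and convolve with a smooth bump supported in $(-1/m,1/m)^n$. This changes $f$ by at most $\omega_f(1/m)$ and gives a function with gradient $O(m\,\omega_f(1/m))$. We may subtract a constant and multiply by a fixed cutoff. It is therefore enough to find $O(K^\gamma\log^4K)$ units whose span contains the constants and approximates every $g$ of Lemma 1 within $O(1/K)$. The theorem then follows with $K$ a large constant multiple of $m$.

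Put $\Delta=K^{-n}$. Let $\Omega$ consist of the pairs $h=(\theta,b)$, where $\theta\in\Theta$ and $b$ runs through a progression of step $\Delta$ just covering $[-2n,2n]$. Shift these progressions generically. Then the hyperplanes $\theta\cdot x=b$ are distinct, they avoid the vertices of $I^n$, and no point lies on more than $n$ of them. Let $1_h$ be the indicator of $\theta\cdot x\ge b$. By Lemma 1, $g$ is within $O(1/K)$ of a constant plus
$$g^*=\sum_h\lambda_h1_h,\qquad\lambda_h=g_\theta(b)-g_\theta(b-\Delta).$$

Let $\mathcal F$ consist of the functions $F(h)=\int1_h\,d\mu$, where $\mu$ is a finitely supported signed measure on $I^n$ of total variation at most $1$. For dyadic $\epsilon\in[K^{-2n},1]$ and integers $1\le T\le|\Theta|$, consider the pairs
$$P=\{(\theta,b):\theta\in\Theta',\ F(\theta,b)>\epsilon\},\qquad Z=\{F=0\},$$
where $F\in\mathcal F$, $\Theta'\subset\Theta$ and $|\Theta'|\le T$.

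Suppose they shatter $Y$. Then $Y$ involves at most $T$ directions. For any signs $\chi$ on $Y$, applying the definition to the larger sign class gives
$$\epsilon|Y|/2\le\max_{x}\Big|\sum_{h\in Y}\chi(h)1_h(x)\Big|.$$
In each direction let the signs alternate as $b$ increases, starting from an independent random sign. For fixed $x$ the sum is then a sum of at most $T$ independent signs. Only $O(|Y|^n)$ points $x$ need to be considered, so by Hoeffding's inequality the maximum is $O(\sqrt{T\log K})$ for some choice. For $n=2$ we use Matoušek's theorem instead. Thus Lemma 2 applies with
$$d\lesssim\epsilon^{-4/3}\quad(n=2),\qquad d\lesssim\epsilon^{-1}\sqrt{T\log K}\quad(n\ge3).$$

Put $\Lambda=K^{\gamma-n+1}\log^4K$, and select each $h\in\Omega$ independently with probability $\Lambda\Delta$. A set $W$ is missed with probability at most $\exp(-\Lambda\Delta|W|)$. By a union bound over all the lists, there is a selection $S$ with $|S|\lesssim K^\gamma\log^4K$ that misses only listed sets with $\Lambda\Delta|W|\lesssim d\log^2K$. Consequently, whenever $F\in\mathcal F$ vanishes on $S$,
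$$\Delta|P|\lesssim d\log^2K/\Lambda\tag2$$
for all $\epsilon$ and $\Theta'$. The same holds for $-F$. We claim that such an $F$ satisfies
$$\sum_h|\lambda_hF(h)|\lesssim1/K.\tag3$$

Let $n=2$. Summing (2) over $\epsilon$ gives $\Delta\sum|F|^{4/3}\lesssim\log^3K/\Lambda\le K^{-4/3}$. By (1), $\Delta\sum|\lambda_h/\Delta|^4\lesssim1$. Hölder's inequality gives (3).

Let $n\ge3$, and put $F_\theta=\Delta\sum_b|F(\theta,b)|$. By (2), any $T$ of these numbers have sum $O(\sqrt T\log^{7/2}K/\Lambda)$. So the $T$-th largest is $O(T^{-1/2}\log^{7/2}K/\Lambda)$, and
$$\Big(\sum_\theta F_\theta^2\Big)^{1/2}\lesssim\log^4K/\Lambda=K^{-3/2}.$$
The left side of (3) is at most $\sum_\theta\|g_\theta'\|_\infty F_\theta$, so (3) follows from (1).

The functions $1_h$ are constant on the parts of a finite partition of $I^n$. By finite-dimensional duality, (3) implies that $g^*$ is within $O(1/K)$ of the span of $1$ and the $1_h$, $h\in S$. Thus
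$$\Big\|g-a_0-\sum_{h\in S}a_h1_h\Big\|\lesssim1/K.$$
Absorb into $a_0$ the terms whose hyperplanes miss $I^n$. Each remaining $a_h$ is the jump of the approximant across a hyperplane, and $g$ is continuous. Hence $|a_h|\lesssim1/K$.

By compactness there is an $\eta>0$ such that each $x\in I^n$ has $|\theta\cdot x-b|<\eta$ for at most $n$ members of $S$. Choose $R$ so that $\sigma(Rt)$ is within $1/|\Omega|$ of the Heaviside function for $|t|\ge\eta$. Replacing each $1_h$ by $\sigma(R(\theta\cdot x-b))$ changes the approximant by at most $(n+1)\max|a_h|$. One more unit, with zero input weights, supplies the constants. Neither $S$ nor $R$ depends on $g$. ∎

The idea behind Theorem 2 is to regard hyperplanes as points of a parameter space and to pass a random line through that space. We take a wave whose fronts are the hyperplanes on this line. To approximate it, the network must put substantial weight on its points near the line. However, these points seldom line up in the direction of the line, as in Kaufman's (1968) argument on random projections. Their contributions therefore cannot cancel where the fronts meet, and the network becomes large there. Since the points may cluster arbitrarily, we work at several scales.

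The notation starts afresh. Fix a large integer $\ell$, and let $A$ be a sufficiently large power of $2$. **Implied constants may now depend on $n$ and $\ell$, but exponents written $C,C_0,C_1$ depend only on $n$.** Put
$$\kappa=\min(n-1,2),\quad T=A^{\kappa\ell},\quad\rho_0=A^{2\ell},\quad K=T\rho_0,\quad\delta=A^{-C_0},\quad L=\delta T.$$
Here $C_0\ge6$ is chosen in Lemma 6, and $\ell\ge C_0$. Note that $T^2=\rho_0^\kappa$ and $K^nT=K^\gamma$. Put $s_j=A^{-j}$, and define $J$ by $A^J=K^{n+2}$. Let $M$ be a multiple of $3$, sufficiently large in terms of $n$ and $\ell$. All derivative bounds below refer to orders at most $M+n+2$.

Write $y=(a,b)\in\mathbb R^{n-2}\times\mathbb R$. A **cube of level $j$** is a translate $Q$ of $[-s_j,s_j]^{n-1}$ by a point of $s_j\mathbb Z^{n-1}$, and $2Q$ is its concentric double. Its children are the cubes $Q'$ of level $j+1$ that meet it. They satisfy $2Q'\subset2Q$. We use only $Q_0=[-1,1]^{n-1}$ and its descendants.

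For $Q$ of level $j$, let $\mathcal T_Q$ consist of the smooth $\psi$ supported in $Q$ with derivatives of order $l$ bounded by $s_{j+1}^{-l}$ and with
$$\int\psi(a,b)\,b^l\,db=0\qquad(0\le l<M,\ \text{all }a).$$
For a complex measure $\nu$ put $\|\nu\|_Q=\sup\{|\nu(\psi)|:\psi\in\mathcal T_Q\}$.

**LEMMA 3.** *There is a constant $c>0$ such that the following holds with $q=cA$. Let $Q$ have level $j$, and let $0\le i\le J$. If fewer than $q^i$ points of the support of $\nu$ lie in $2Q$, then $\|\nu\|_Q\lesssim\sum_{Q'}\|\nu\|_{Q'}$, where $Q'$ runs over the descendants of $Q$ of levels $j+1,\dots,j+i$.*

*Proof.* Let $\alpha_Q$ be the supremum of $|\nu(\psi)|$ over smooth $\psi$ supported in $Q$ with derivatives of order $l$ bounded by $s_j^{-l}$, with no moment condition. A partition of unity gives $\|\nu\|_Q\lesssim\sum\alpha_{Q'}$, summed over the children. Each cube has $O(1)$ ancestors of each level. So it suffices to show, under the hypothesis of the lemma, that $\alpha_Q\lesssim\sum\|\nu\|_{Q'}$, summed over the descendants of levels $j,\dots,j+i-1$ (level $j$ meaning $Q$ itself).

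We use induction on $i$. For $i=0$ we have $\alpha_Q=0$. For $i\ge1$, call a child heavy if its double contains at least $q^{i-1}$ support points. There are $O(q)$ heavy children, so their projections to the $b$-axis have total length $O(cs_j)$. For small $c$ there is a smooth $\chi(b)$, with $0\le\chi\le1$ and $|\chi^{(l)}|\lesssim s_{j+1}^{-l}$, which is supported in the projection of $Q$, vanishes on the projections of the heavy children, and equals $1$ on a set of measure at least $s_j$.

Given $\psi$ as in the definition of $\alpha_Q$, let $P(a,\cdot)$ be the polynomial of degree less than $M$ for which $\chi P(a,\cdot)$ has the same first $M$ moments as $\psi(a,\cdot)$. After rescaling to $[-1,1]$, the Gram matrix of this linear system has uniformly bounded inverse. Indeed, a normalized polynomial of bounded degree has $L^2$ norm $\gtrsim1$ on every subset of $[-1,1]$ of measure at least $1$.

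Thus $\psi-\chi P$ is a bounded multiple of a member of $\mathcal T_Q$. Since $\chi P$ vanishes on the heavy children,
$$\alpha_Q\lesssim\|\nu\|_Q+\sum_{Q'\text{ a child, not heavy}}\alpha_{Q'}.$$
Apply the induction hypothesis to these children. ∎

Now fix a layer of $N\le LK^n$ Heaviside units. Write $x=(\xi,z)$ with $\xi=(\xi_1,\xi')\in\mathbb R\times\mathbb R^{n-2}$, and identify $I^n$ affinely with the box $|\xi|\le A^5$, $|z|\le KA^5$. Index by $h$ the distinct hyperplanes of the layer that meet the interior of the box and are not parallel to the $z$-axis. Write them as
$$z=b_h+t_h\xi_1+a_h\cdot\xi',\qquad y_h=(a_h,b_h).$$
For $y_0=(a_0,b_0)\in[0,K]^{n-1}$ and $v=(v',v'')\in[0,1]^{n-1}$, the change of coordinates
$$\xi_1\mapsto\xi_1+v''+v'\cdot\xi',\qquad z\mapsto z-b_0-a_0\cdot\xi'$$
replaces $y_h$ by $y_h-y_0-t_hv$. From now on we use these new coordinates. The image $\mathcal D$ of the box contains every point with $|\xi|\lesssim A^4$ and $|z|\lesssim KA^4$.

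We shall cut the $t$-axis at random places. Let $\zeta_{k,i}$ be independent variables with a fixed smooth density supported in $[-1/8,1/8]$, and let $\mathbb E$ denote expectation over them. For integers $0\le k<K$ and $0\le j\le J$ put
$$\theta_k^j=k+\sum_{0\le i<j}s_i\zeta_{k,i}.$$
Call an ordered pair $(h,h')$, possibly with $h=h'$, **$j$-close** if $|y_h|,|y_{h'}|\le2$ and $|y_h-y_{h'}|\le4s_j$. Let $U_k^j$ count the $j$-close pairs with
$$k-3\le t_h\le\theta_k^j+s_j,\qquad\theta_k^j-s_j\le t_{h'}\le k+3.$$
Let $V_k^j(D)$ count those with $|t_h-k|,|t_{h'}-k|\le10D$ and $|t_h-t_{h'}|\ge D/4$. Call $k$ **good** if, for all $j\le J$ and all dyadic $D\in[1,T]$,
$$\mathbb E\big[(U_k^j)^{1/\kappa}\big]\le A^3L^{2/\kappa}s_j,\qquad V_k^j(D)\le A^3L^2D^2s_j^\kappa.\tag4$$

**LEMMA 4.** *One can choose $y_0,v$ so that $O(LK)$ indices $h$ have $|y_h|\le2$, and all but $O(K\log A/A)$ of the integers $k$ are good.*

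*Proof.* Choose $y_0,v,k$ independently and uniformly. The expected number of $h$ with $|y_h|\le2$ is $O(NK^{1-n})=O(LK)$. By Markov's inequality, it remains to show that $k$ fails to be good with probability $O(\log A/A)$. At the cost of a factor $2^{n-1}$, we may assume that $\bar y=y_0+kv$ is uniform in $[0,2K]^{n-1}$ and independent of $k,v$.

Divide the range of $v$ into cells of side $1/D$, and condition on $k$, $\bar y$ and the cell. Call $h$ a candidate if $|t_h-k|\le10D$ and $|y_h|\le2$ for some $v$ in the cell. The latter condition confines $\bar y$ to a cube of bounded side. So the number $X_D$ of candidates has mean $O(NDK^{-n})=O(LD)$, and $X_D\le ALD$ except with probability $O(1/A)$.

Two candidates with $|t_h-t_{h'}|\ge D/4$ are $j$-close only when $v$ lies in a cube of side $O(s_j/D)$. This has conditional probability $O(s_j^\kappa)$. Hence each of the $O(\log A)$ conditions on $V_k^j(D)$ fails with probability $O(1/A)$.

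For $U_k^j$, use the candidates for $D=1$, and suppose $X_1\le AL$. Let $X(r)$ count those with $|t_h-\theta_k^j|\le r$. Group the relevant pairs by the least dyadic $r\in[4s_j,4]$ for which both members are counted in $X(r)$. If $r>4s_j$, then $|t_h-t_{h'}|\ge r/4$. So in every group a pair is $j$-close with probability $O((s_j/r)^\kappa)$ over $v$. By Jensen's inequality, the mean of $(U_k^j)^{1/\kappa}$ over $v$ is
$$\lesssim\sum_rX(r)^{2/\kappa}s_j/r\le X_1^{2/\kappa-1}\sum_rX(r)s_j/r.$$
We have $\mathbb EX(r)\lesssim rX_1$. This is trivial for $j=0$, and otherwise $\theta_k^j$ has bounded density. The mean over both $v$ and the $\zeta$'s is thus $O(A^2L^{2/\kappa}s_j\log A)$. Markov's inequality completes the proof. ∎

Fix such $y_0,v$. They depend only on the hidden layer. Let $u$ be a complex linear combination of the units with $|u|\le2$ on $\mathcal D$. Almost everywhere on $\mathcal D$,
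$$u=u_0(\xi)+\sum_hc_h1[z\ge b_h+t_h\xi_1+a_h\cdot\xi'],$$
where $u_0$ collects a constant and the jumps across hyperplanes parallel to the $z$-axis. Every jump inside $\mathcal D$ has modulus at most $4$. Hence $|c_h|\le4$, and the formula extends $u$ to $\mathbb R^n$ with $|u|\lesssim N$.

Split $\{0,\dots,K-1\}$ into **blocks** of $T$ consecutive integers, and let $k_*$ be the first integer in the block of $k$. Fix a smooth $\Phi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\Phi_j$ be the distribution function of $\sum_{i=j}^Js_i\zeta_{k,i}$, so that $|\Phi_j^{(l)}|\lesssim s_j^{-l}$. Define measures by
$$\nu_k^j(\psi)=\sum_hc_h\big[\Phi_j(t_h-\theta_k^j)-\Phi((t_h-k_*)/T)\big]\psi(y_h).$$
They form a martingale in $j$, where all $\zeta_{k,i}$ with $i<j$ are known at time $j$.

**LEMMA 5.** *For each $j\le J$,*
$$\mathbb E\sum_{k}\sum_{Q\text{ of level }j}\|\nu_k^j\|_Q^2\lesssim A^CK\Big(1+\frac1{\rho_0s_j}\Big).$$

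*Proof.* For smooth compactly supported $\Psi(t,a,b)$ define
$$\mu_\Psi(\xi,z)=-2\pi i\int\tau|\tau|^{n-1}\hat\Psi(\tau\xi,\tau)e(\tau z)\,d\tau.\tag5$$
Plancherel's theorem gives
$$\|\mu_\Psi\|_2^2=4\pi^2\int|\tau|^{n+1}|\hat\Psi(\eta,\tau)|^2d\eta\,d\tau\lesssim\|\Psi\|_2\|\partial_b^{n+1}\Psi\|_2.\tag6$$
When $\mu_\Psi$ is integrable, its integral in $z$ vanishes, and Fourier inversion shows that its integral over $z\ge b+t\xi_1+a\cdot\xi'$ is $\Psi(t,a,b)$. Therefore
$$\int u\,\mu_\Psi=\sum_hc_h\Psi(t_h,y_h).\tag7$$

Suppose first that $\Psi$ is supported in $[-4,4]^n$, has derivatives of order $l$ bounded by $A^l$, and has $M$ vanishing moments in $b$. By Taylor's formula at $\tau=0$, the derivatives of $\hat\Psi$ of order $l\le M$ are
$$O\big(|\tau|^{M-l}(1+|(\eta,\tau)|/A)^{-M-n-2}\big).$$
Thus the $l$-th derivative in $\tau$ of $\tau|\tau|^{n-1}\hat\Psi(\tau\xi,\tau)$ has $L^1$ norm $O(A^{n+1+M}(1+|\xi|)^{2l-M})$. Integrating by parts $l=0$ and $l=M/3$ times gives $|\mu_\Psi(x)|\lesssim A^{n+1+M}(1+|x|)^{-M/3}$. Hence
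$$\int_{|x|>A^4}|\mu_\Psi|\lesssim A^{5n+1-M/3}.\tag8$$

Put $s=s_j$, and let $r\in[s,T]$ be dyadic. Let $W$ range over the grid intervals of length $r$ that meet $[-1,K]$. Let $\beta(Q,W)$ be the supremum of the modulus of (7) over $\Psi=\varphi(t)\psi(y)$, where $\psi\in\mathcal T_Q$, $\varphi$ is supported within $3r$ of $W$, and $|\varphi^{(l)}|\le r^{-l}$.

Translate the center $(t^0,a^0,b^0)$ of $W\times Q$ to the origin, and rescale $t$ by $r$ and $y$ by $s$. This turns such a $\Psi$ into a function $\Psi_0$ satisfying (8). By (5),
$$\mu_\Psi(\xi,z)=\frac r{s^2}\,\mu_{\Psi_0}\Big(\frac rs\xi_1,\ \xi',\ \frac{z-b^0-t^0\xi_1-a^0\cdot\xi'}s\Big).$$
So, apart from the mass in (8), all these $\mu_\Psi$ lie in one region,
$$|\xi_1|\le A^4s/r,\qquad|\xi'|\le A^4,\qquad|z|\lesssim A^4(1+Ks/r).$$
This region is contained in $\mathcal D$ and has volume $O(A^{4n}(s/r)(1+Ks/r))$.

Choose one such $\Psi$ for each $(Q,W)$, and form a combination $\Psi^*$ whose coefficients have Euclidean norm $1$. Bounded overlap and (6) give $\|\mu_{\Psi^*}\|_2^2\lesssim A^{n+1}r/s^2$. On the region, estimate (7) by Cauchy–Schwarz and $|u|\le2$. Outside it, use (8) and $|u|\lesssim N$. There are $O(KA^{nJ})$ pairs $(Q,W)$, so for large $M$ the outside contributes $O(1)$. Taking suprema, we get
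$$\sum_{Q,W}\beta(Q,W)^2\lesssim A^{5n+1}(1/s+K/r).\tag9$$

Finally, telescope the bracket in the definition of $\nu_k^j$ through the functions $\Phi((t-\theta_k^j)/r)$, $r=s,2s,\dots,T$. This gives $\|\nu_k^j\|_Q\lesssim\sum_r\beta(Q,W_r)$, where $W_r$ is the grid interval of length $r$ containing $\theta_k^j$. There are $O(\log A)$ terms, and the expected number of $k$ with $\theta_k^j$ in a given $W$ is $O(r)$. By (9), the sum in the lemma is $O(A^C(T/s+K))$, as required. ∎

**LEMMA 6.** *If $C_0$ is large enough, there are $k,k+1$ in one block with $\|\nu_k^0-\nu_{k+1}^0\|_{Q_0}\lesssim1/A$.*

*Proof.* By Lemmas 4 and 5 and Markov's inequality, some block $B$ has the following three properties. All but $O(T\log A/A)$ of its members are good. There are $O(LT)$ indices $h$ with $|y_h|\le2$ and $t_h$ within distance $1$ of $B$. For every $j\le J$,
$$\mathbb E\sum_{k\in B}\sum_{Q\text{ of level }j}\|\nu_k^j\|_Q^2\lesssim A^CT\Big(1+\frac1{\rho_0s_j}\Big).\tag{10}$$

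*Windows.* Let $G_{J+1}$ be the set of good members of $B$, and let $\eta>0$ be a small constant. For $j=J,\dots,0$, let $G_j$ consist of those $k\in G_{j+1}$ such that, for every integer $1\le i\le\eta T$, both $[k-2i,k)$ and $(k,k+2i]$ contain at least $i$ members of $G_{j+1}$. The weak-type Hardy–Littlewood maximal inequality on $\mathbb Z$ gives
$$|B\setminus G_j|\lesssim|B\setminus G_{j+1}|+\eta T.$$
So we can fix $\eta$ with $|G_0|\ge0.9T$.

A **window** of $G_i$ is a pair $w=(k,l)$ of consecutive members of $G_i$. Put $\nu_w^j=\nu_k^j-\nu_l^j$. An index $h$ contributes to this measure only if
$$t_h\in[k-\tfrac14,\,l+\tfrac14]\cap[\theta_k^j-s_j,\,\theta_l^j+s_j].$$
We then say that $h$ belongs to $w$ at level $j$.

For good $k$ put
$$\rho_k^j=\max\Big(\rho_0,\ \max_{i\le j}s_i^{-1}(U_k^i/\delta)^{1/\kappa}\Big).$$
By (4), $\mathbb E\rho_k^j\lesssim\rho_0(1+A^3\delta^{1/\kappa})\lesssim\rho_0$. For a window put $\rho_w^j=\max(\rho_k^j,\rho_l^j)$ and $d_w^j=\lceil\log_A\rho_w^j\rceil$. These quantities are known at time $j$ and are nondecreasing in $j$. Call $w$ **active** at level $j$ if $j\le d_w^j$, and define
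$$S_j=\sum_{i\le j}\mathbb E\sum_{\substack{w\text{ window of }G_i\\ \text{active at level }j}}\ \sum_{Q\text{ of level }j}\|\nu_w^j\|_Q.$$
We shall prove
$$S_j\lesssim\sum_{j<j'\le J}S_{j'}+A^C\delta^{1/2}T.\tag{11}$$
Downward induction then gives $S_0\lesssim A^C\delta^{1/2}T$, with the same $C$. At level $0$ nothing is random and all windows are active. At least $T/2$ windows of $G_0$ have the form $(k,k+1)$. So (11) proves the lemma once $C_0\ge2C+2$.

Fix $i\le j$ and write $s=s_j$. The event that $\rho_k^j>A^J$ for some good $k\in B$ has probability $O(KA^{-J})$. The sum over $w$ and $Q$ is always $O(N)$, so this event contributes $O(1)$. We work outside it.

*Poor windows.* For $Q$ of level $j$, call a window $w$ of $G_{j+1}$ **rich** if at least $q^{\max(d_w^j-j,0)}$ indices belonging to it have $y_h\in2Q$. Otherwise call it **poor**. Since $d_w^j\le J$, a rich window has $\gtrsim\max(1,\rho_w^js)$ such indices.

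By Lemma 3,
$$\sum_{Q:\ w\text{ poor}}\|\nu_w^j\|_Q\lesssim\sum_{j<j'\le d_w^j}\ \sum_{Q'\text{ of level }j'}\|\nu_w^j\|_{Q'}.$$
By the martingale property, $\|\nu_w^j\|_{Q'}$ is at most the conditional expectation of $\|\nu_w^{j'}\|_{Q'}$ at time $j$. Also, $j'\le d_w^j$ implies that $w$ is active at level $j'$. Hence the expected total over all $Q$ and all poor windows is $O(\sum_{j'>j}S_{j'})$.

*Runs.* For each $Q$, the rich windows cut $G_{j+1}$ into **runs** of consecutive members. Consider an active window $(k,l)$ of $G_i$. If $k$ and $l$ lie in the same run, $\|\nu_k^j-\nu_l^j\|_Q$ is bounded by the sum over the poor windows between them. Otherwise call both runs **used**. In that case compare each endpoint, through poor windows, with the member $k'$ of its run that minimizes $\|\nu_{k'}^j\|_Q$.

Each run is used at most twice. Apart from three times the total over the poor windows, we are left with twice the quantity
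$$\sum_Q\sum_{R\text{ used}}\min_{k\in R}\|\nu_k^j\|_Q\le Y^{1/2}\Big(\sum_Q\sum_{k\in B}\|\nu_k^j\|_Q^2\Big)^{1/2},\qquad Y=\sum_Q\sum_{R\text{ used}}\frac1{|R|}.$$
By (10) and Cauchy–Schwarz, (11) will follow from
$$\Big(1+\frac1{\rho_0s}\Big)\mathbb EY\lesssim A^4\delta T.\tag{12}$$

First consider runs with $|R|>\eta T$. For $w=(k,l)$, let $N_w$ count the $h$ with $|y_h|\le2$ and $t_h\in[k-\frac14,l+\frac14]$. These numbers are not random, and their sum over the windows of $G_i$ is $O(LT)$. A window joining different runs contains a rich window, so this happens for only $O(N_w)$ cubes $Q$. If $w$ is active, then $1/s\le A\rho_w^j$. These runs therefore contribute
$$\lesssim T^{-1}\sum_wN_w\,\mathbb E(1+A\rho_w^j/\rho_0)\lesssim AL=A\delta T$$
to the left side of (12).

Every used run contains a member $k$ of $G_i\subset G_j$. If $|R|\le\eta T$, the definition of $G_j$ shows that $R$ has a rich window on each side, and that the outer endpoints of these windows lie within $2|R|$ of $k$. Taking one index from each of them, with $y_h,y_{h'}\in2Q$, gives a $j$-close pair. A given pair arises for only $O(1)$ cubes $Q$.

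If $R=\{k\}$, we obtain $\gtrsim\max(1,\rho_k^js)^2$ pairs counted in $U_k^j$. Since $U_k^j\le\delta(\rho_k^js)^\kappa$ and $\kappa\in\{1,2\}$, these runs contribute $O(\delta\sum_k\min(1,\rho_k^js))$ to $Y$. Their contribution to (12) is
$$\lesssim\delta\sum_k\mathbb E(1+\rho_k^j/\rho_0)\lesssim\delta T.$$

Finally let $2\le|R|\le\eta T$, and take the dyadic $D$ with $D\le|R|<2D$. The pairs satisfy $|t_h-t_{h'}|\ge|R|-3/2\ge D/4$. So for every $k'\in R$ we obtain $\gtrsim\max(1,\rho_0s)^2$ pairs counted in $V_{k'}^j(D)$. Since $1/|R|\le\sum_{k'\in R}D^{-2}$, these runs contribute
$$\lesssim\sum_{k'\in G_{j+1}}\sum_D\frac{V_{k'}^j(D)}{D^2\max(1,\rho_0s)^2}\lesssim A^4\delta^2T\min(1,\rho_0s)$$
to $Y$. Here we used (4) and $L^2=\delta^2\rho_0^\kappa$. This proves (12), and with it the lemma. ∎

*Proof of Theorem 2.* Given a large $N$, let $A$ be the least power of $2$ with $N\le LK^n=\delta K^\gamma$. Then $N\gtrsim\delta K^\gamma$. Choose the coordinates by Lemma 4.

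Fix $\psi\in\mathcal T_{Q_0}$, independent of $A$, with $\hat\psi(0,1/2)\ne0$. A small multiple of $\partial_b^M$ of a narrow nonnegative bump will do. Put
$$g(t)=\Phi_0(t)-\Phi_0(t-1),\qquad\Psi_k(t,y)=g(t-k)\psi(y).$$
The function $g$ is the convolution of $1_{[0,1]}$ with a probability measure on $[-1/4,1/4]$. Hence $|\hat g(1/2)|\ge(2/\pi)\cos(\pi/4)$.

Take a fixed smooth bump $\varphi$, $0\le\varphi\le1$, supported in a small neighborhood of $(\xi_1,\xi')=(1,0)$, and define
$$f_0(\xi,z)=\varphi(\xi)\,e\big(-z/(2\xi_1)\big).$$
Writing $\tau=1/(2\xi_1)$, we get from (5)
$$\int f_0\,\mu_{\Psi_k}=-2\pi i\,(-1)^k\hat g(1/2)\int\varphi(\xi)\,\tau^n\hat\psi(\tau\xi',\tau)\,d\xi.\tag{13}$$
If the neighborhood is small enough, this has modulus $\gtrsim1$ for every $k$.

Suppose that a complex combination $u$ of the units satisfies $|u-f_0|\le A^{-C_1}$ on $\mathcal D$. Then $|u|\le2$ there. By (7) and Lemma 6, some $k$ has
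$$\Big|\int u\,\mu_{\Psi_k}\Big|=|(\nu_k^0-\nu_{k+1}^0)(\psi)|\lesssim1/A.$$
By (6), (8) and the translation formula in the proof of Lemma 5, we have $\|\mu_{\Psi_k}\|_1\lesssim A^C$, and the mass of $\mu_{\Psi_k}$ outside $\mathcal D$ is $O(1/(NA))$. For large $C_1$ it follows that $|\int(u-f_0)\mu_{\Psi_k}|\lesssim1/A$. This contradicts (13).

So the real or the imaginary part of $f_0$ has distance at least $A^{-C_1}/2$ from the span of the layer. As a function on $I^n$, it is bounded by $1$ and has Lipschitz constant $O(KA^{10})$. Dividing it by a constant multiple of $(KA^{10})^\alpha$ gives an $f$ with $\omega_f(t)\le t^\alpha$, whose distance from the span is
$$\gtrsim K^{-\alpha}A^{-C_1-10}\gtrsim N^{-\alpha/\gamma}A^{-C}.$$
Since $A^\ell\lesssim N$ and $C$ depends only on $n$, choosing $\ell>C/\epsilon$ completes the proof. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I^n$ | the cube $[0,1]^n$ |
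| $C(I^n)$ | continuous real functions on $I^n$ |
| $\omega_f$ | modulus of continuity of $f$ |
| $\sigma$ | sigmoidal activation function |
| $N$ | number of hidden units |
| $\gamma$ | $7/3$ for $n=2$, and $n+1/2$ for $n\ge3$ |
| $e(t)$ | $\exp(2\pi it)$ |
| $\hat g$ | Fourier transform of $g$ |
| $\mathcal T_Q$ | test functions on the cube $Q$ with vanishing moments |
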